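# Two Witnesses Suffice: Learning What to Trust under Arbitrary Label Noise, for Almost Every Class Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal data offer several sources of evidence about a label, and the useful source changes from class to class. We determine how much such evidence is needed to remove label noise efficiently. Call a modality a *witness* for two classes if a statistical query learner could separate them in that modality given clean labels. For conditionally independent modalities and any fixed number of classes, we prove that two witnesses per pair of classes suffice. For all but a $\delta$ fraction of class priors, a polynomial-time algorithm finds trustworthy modalities and recovers the true labels. The noise may depend arbitrarily on the instance, provided that it still names the classes correctly. The algorithm needs no clean examples and no knowledge of the witnesses, and the class-conditional distributions are worst-case. One witness is insufficient even with unlimited computation. For linear classifiers this gives an exact criterion: every pair of classes must be separable in two modalities. The proof rests on a general principle. For a typical prior, the clean statistics of each class can be simulated in at least one of any two conditionally independent views.

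## 1 Introduction

An image, its caption and its sound describe one object through different channels. When the attached label is unreliable, agreement among these channels is a natural way to check it. The difficulty is that no channel is reliable everywhere. Text may separate two dishes that look alike, while the image separates two dishes with similar recipes.

Zou and Xia [1] build a sample-selection method, REFINE, on this observation. It chooses trusted representation spaces for each class without clean data or noise rates. Their experiments include many classes and instance-dependent noise, but their detection guarantees concern two Gaussian classes under class-conditional noise. This leaves a basic question: *when can an efficient algorithm discover what to trust and undo arbitrary label noise?* An answer has two parts: *1) the condition that the modalities must satisfy; 2) an algorithm that works under that condition alone.*

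Our starting point is co-training [2, 3]. With two classes, any informative feature of one view acts as a noisy label for the other. With three classes this fails, because informative features of the two views can be uncorrelated. We show that such failures rely on coincidences among the class proportions. If each view misreads the same class, then a certain determinant has nonzero slope in the proportion of that class. For a typical prior the determinant is therefore nonzero, and the algorithm gains a new direction shared by the views. This can happen at most once per class.

**Contributions.**

- We prove that two unknown witnesses per pair of classes suffice to remove arbitrary instance-dependent noise in polynomial time, for any fixed number of classes and most priors (Theorem 5). The number two does not grow with the number of classes.
- We prove that one witness is not enough (Theorem 1), which gives an exact criterion for linear classifiers (Corollary 6).
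- We show that a view that is merely *learnable* can replace the labels for another view (Theorems 2 and 3). With two witnesses per pair, any supervised statistical query algorithm on the fused input can be reproduced without labels, up to a polynomial-size list (Theorem 7).

## 2 Related Work

### 2.1 Learning with Noisy Labels

Statistical query (SQ) algorithms tolerate random classification noise [4], and invertible class-conditional noise can be corrected [5]. Beyond these models, distribution-free learning is hard even for linear classifiers. Hardness is known for bounded instance-dependent noise under lattice assumptions [6], and for singular three-class noise in the SQ model [7]. Recent robust multiclass algorithms restrict the marginal distribution [8, 9, 10]. We use a second modality and leave the marginals unrestricted.

### 2.2 Multimodal and Multi-View Learning

The closest results are those of Blum and Mitchell [2] and Balcan and Blum [3]. The latter learn a halfspace in polynomial time from two conditionally independent views and one labeled example. Both treat two classes, with each view sufficient by itself. Dasgupta, Littman and McAllester [11] bound multiclass error by disagreement between views, without an efficient method for finding classifiers that agree. Our Theorem 4 is a bound of their kind.

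Moment methods handle many classes given three views and full-rank class means [12], or more views and randomly perturbed means [13]. We use two views and no rank condition. Our smoothing, in the sense of [14], affects only the class proportions.

The proof draws on two further ideas. Its pivoting is maximal-volume matrix interpolation [15]. Its non-adaptive algebraic core is the relation between matroid intersection and the generic rank of a sum of rank-one matrices [16]. Here the matrices come from adaptive learners that can react to the prior.

## 3 Preliminaries

### 3.1 Problem Formulation

The true label $Y\in[K]$, with $K\ge2$, has prior $\pi$. The instance is $X=(X^1,\dots,X^M)$. Write $P_k$ for its law given $Y=k$, and $P_kf$ for the corresponding mean of $f$. We observe independent copies of $(X,\widetilde Y)$. The conditional law of $\widetilde Y$ given $(X,Y)$ is unknown and may depend on $\pi$.

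**Assumption 1.** The modalities are independent given the label: $P_k=P_k^1\otimes\dots\otimes P_k^M$.

**Assumption 2.** There is $\kappa>0$ such that $\mathbb P(\widetilde Y=Y)\ge\mathbb P(\widetilde Y=\sigma(Y))+\kappa$ for every permutation $\sigma\ne\mathrm{id}$ of $[K]$.

Assumption 2 serves only to name the classes. It holds whenever the correct label is the single most frequent one in each class.

The distributions $P_k$ are fixed first and are arbitrary. A *fraction of priors* is then measured by the uniform distribution on the simplex.

### 3.2 Statistical Queries: A Recap

**Definition 1 (SQ Algorithm).** An SQ algorithm asks *class queries* $(k,f)$, where $f$ takes values in $[-1,1]$. An answer is *valid* if it is within the tolerance $\tau\le1$ of $P_kf$. The time bound $T$ covers running the algorithm and evaluating any query or output. The algorithm *succeeds* at a task if, whatever valid answers it receives, it fails with probability at most $\delta_0$.

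Fix an SQ algorithm $\mathcal A$, the *base learner*.

**Definition 2 (Witness).** Modality $m$ is an $\alpha$-witness for $\{i,j\}$ if $\mathcal A$, querying only $P_i^m$ and $P_j^m$, succeeds in finding an $\{i,j\}$-valued classifier $h(x^m)$ with $P_i(h\ne i)\le\alpha$ and $P_j(h\ne j)\le\alpha$.

For $x^m\in\mathbb R^d$, put $\bar x=(x^m,1)$. Two classes are *$\gamma$-separable* in modality $m$ if, for some unit vector $w$, the ratio $\langle w,\bar x\rangle/\|\bar x\|$ is at least $\gamma$ on one class and at most $-\gamma$ on the other.

**Fact 1** (Dunagan and Vempala [17]; SQ form in the appendix of [18]). Under any distribution, $\gamma$-separable classes can be learned to error $\alpha$ by an SQ algorithm with $T$ and $1/\tau$ polynomial in $d$, $1/\alpha$, $\log(1/\gamma)$ and $\log(1/\delta_0)$.

In particular, the margin may be exponentially small.

### 3.3 Limitations of a Single Witness

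**Theorem 1 (One Witness Is Not Enough).** For every $K$ there is $c_K>0$ with the following property. For every $M$ and every algorithm, however many samples it uses, there are distributions $P_k$ satisfying Assumption 1 and a noise mechanism such that:

1. modality 1 linearly separates every pair of classes, and all other modalities separate every pair except $\{1,2\}$;
2. on a $c_K$ fraction of priors, Assumption 2 holds with $\kappa=1/(4K)$ and $\min_k\pi_k\ge1/(4K)$, yet with probability at least $c_K$ the output detector misjudges whether $\widetilde Y=Y$ on a set of mass at least $1/(4K)$.

> **Remark.** A second witness does not help in any immediate way. Let $K=3$, and let $f(X^1)$ and $g(X^2)$ have class means $(1,-1,0)$ and $(\frac12,\frac12,-1)$. Both are informative, but their covariance $\frac32\pi_3(\pi_1-\pi_2)$ vanishes at the uniform prior. Perturbing the prior repairs this example. The general difficulty is that a learner chooses its features after seeing data, so the features depend on the perturbation.

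## 4 Method

The method has three parts. *Cross-modal interpolation* simulates class queries from unlabeled pairs. *Trusted space discovery* uses it to list candidate classifiers. *Reliable sample filtering* certifies a choice among the candidates by agreement.

### 4.1 Cross-Modal Interpolation

Let $Z$ and $Z'$ be two views, independent given $Y$. For features $f(Z)$ and $g(Z')$, let $u_f,v_g\in[-1,1]^K$ be their vectors of class means. With $\Pi=\operatorname{diag}(\pi)$,

$$\mathbb E[f(Z)g(Z')]=u_f^\top\Pi v_g. \tag{1}$$

The left side can be estimated without labels.

We maintain *pivot features* $f_1,\dots,f_r$ and $g_1,\dots,g_r$. Their mean vectors are the columns of $K\times r$ matrices $U$ and $V$, and $C=U^\top\Pi V$. For new features $f$ and $g$, define

$$a=C^{-\top}V^\top\Pi u_f,\qquad b=C^{-1}U^\top\Pi v_g. \tag{2}$$

By (1), these coefficients are observable. We predict $u_f$ by $Ua$ and $v_g$ by $Vb$. The matrices $U$ and $V$ have few entries, so we can enumerate approximations $\bar U$ and $\bar V$ to them.

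We cannot control which view will be read correctly for a given class, so we prepare for every possibility.

**Definition 3 (Split Family).** A split family consists of one algorithm $\mathcal P_B$ for each $B\subseteq[K]$. It may ask class queries about $Z$ for classes outside $B$, class queries about $Z'$ for classes in $B$, and *unlabeled queries* $\mathbb E\,\phi(Z,Z')$ with $|\phi|\le1$. All queries have tolerance $\tau$, and each algorithm has time bound $T$.

Set

$$N=13K^2,\qquad \Lambda=\lceil4^NT/(\tau^2\delta)\rceil,\qquad n_r=\Lambda^{24r+11}.$$

Below, to *guess* is to branch over all possibilities. Mean vectors are guessed on the grid of spacing $\Lambda^{-3}$ in $[-1,1]^K$.

**Algorithm 1: Cross-modal interpolation.** Start with $r=0$. On each branch, perform $N$ rounds of the following steps.

1. Estimate $C$ by $\widehat C$ from $n_r$ fresh pairs. Abandon the branch if $r>K$ or $\widehat C$ is singular.
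2. Run every $\mathcal P_B$, using $n_r$ fresh pairs for each query.
   - Answer an unlabeled query by its empirical mean.
   - For a query $(k,f)$ about $Z$, compute the empirical version $\hat a$ of (2). If $\|\hat a\|_\infty\le2\Lambda$, answer $(\bar U\hat a)_k$.
   - If instead $\|\hat a\|_\infty>2\Lambda$, **swap**: replace the pivot $f_i$ with largest $|\hat a_i|$ by $f$, guess $u_f$, and end the round.
   - Treat queries about $Z'$ symmetrically.
3. Add all outputs to a list. Then **append**: guess two features $f(Z)$ and $g(Z')$ queried in this round, guess their mean vectors, and add them as pivots.

When $r=0$, class queries receive the answer $0$, and $\det C=1$.

### 4.2 Theoretical Analysis of the Interpolation

**Theorem 2 (Every Class Can Be Read in One of Two Views).** Fix any class-conditional distributions and any split family, and draw $\pi$ uniformly. Algorithm 1 runs in time $(2^{K^2}T/(\tau\delta))^{O(K^3)}$. With probability at least $1-\delta$, it completes a run of some $\mathcal P_B$ in which every answer is valid.

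> **Remark.** No separability is assumed. Adaptivity is controlled by the posterior of $\pi$. After $n$ examples, even labeled ones, $\pi$ remains uncertain at scale $n^{-1/2}$. Features chosen from those examples cannot arrange a much finer cancellation.

### 4.3 Trusted Space Discovery

Theorem 2 leaves a set $B$ of classes unreadable in $Z$. These classes are readable in $Z'$, so we can learn to distinguish them there. The resulting classifier then serves as their label in $Z$. It may be contaminated by classes outside $B$, but those classes are readable in $Z$, and their contribution can be subtracted.

**Theorem 3 (A Learnable View Replaces the Labels).** Suppose that $Z'$ contains a specified $\frac1{4K}$-witness for each pair of classes. Let $\mathcal B$ be any SQ algorithm that succeeds at some task using class queries about $Z$. Let $\mathcal A$ and $\mathcal B$ have time bound $T$ and tolerance $\tau$, and draw $\pi$ uniformly. From unlabeled pairs, in time $(2KT/(\tau\delta))^{O(K^5)}$, one can compute a list that contains a successful output of $\mathcal B$ with probability at least $1-\delta-2^{7K}\delta_0$.

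> **Remark.** No trained predictor on $Z'$ is supplied. If every pair has two witnesses, the theorem applies with any single modality as $Z$ and the remaining modalities as $Z'$.

### 4.4 Reliable Sample Filtering

A *panel* assigns to each pair $\{i,j\}$ two $\{i,j\}$-valued classifiers. Each reads one modality, and the two modalities differ. The *verdict* is $H(x)=k$ if all $2(K-1)$ classifiers for pairs containing $k$ output $k$. At most one class has this property. If none does, $H(x)=\bot$.

**Theorem 4 (Agreement Certifies a Panel).** Suppose that Assumption 1 holds and $\min_k\pi_k\ge\rho$. If

$$\mathbb P(H=\bot)\le\beta\le\frac{\rho}{2K^2}\qquad\text{and}\qquad \mathbb P(H=k)\ge\frac\rho4\quad\text{for all }k,$$

then $\mathbb P(H\notin\{\sigma(Y),\bot\})\le2\beta^2/\rho$ for some permutation $\sigma$.

**Algorithm 2: Two-witness filtering.** The inputs are $\mathcal A$, $\rho$, $\varepsilon$ and $\delta$.

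1. For each modality $m$, each pair $\{i,j\}$, and each assignment of modalities other than $m$ as presumed witnesses, apply Theorem 3 with confidence parameter $\delta^2/(4K^2)$. Take $Z=X^m$, and let $\mathcal B$ be $\mathcal A$ on $\{i,j\}$.
2. Form all panels from the resulting lists. Estimate their verdict probabilities to within $\varepsilon/4$ on fresh data.
3. Among the panels that give every class estimated probability at least $\rho/2$, choose one with the smallest estimate for $\bot$.
4. Rename its classes to maximize agreement with $\widetilde Y$, estimated to within $\varepsilon/4$ on fresh data.
5. Retain an example $(x,\widetilde y)$ exactly when $H(x)=\widetilde y$.

## 5 Guarantees

We answer three questions, writing $Q=2KMT/(\tau\delta)$ and taking $\delta_0\le2^{-10K}\delta^2$.

- **RQ1:** Do two witnesses suffice under arbitrary noise?
- **RQ2:** What is the exact condition for linear classifiers?
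- **RQ3:** Can a general supervised algorithm on the fused input be reproduced?

### 5.1 RQ1: Detection under Arbitrary Noise

**Theorem 5 (Two Witnesses Suffice).** Suppose that Assumption 1 holds and that every pair of classes has two $\alpha$-witnesses. Suppose also that

$$\beta:=2K\alpha+\varepsilon\le\min\Big\{\frac{\rho}{2K^2},\frac\kappa4\Big\}.$$

There is an exceptional set containing at most a $\delta$ fraction of priors, independent of the noise, for which the following holds. Take any other prior with $\min_k\pi_k\ge\rho$, and any noise satisfying Assumption 2. Then Algorithm 2 runs in time $(Q/\varepsilon)^{O(K^7)}$, and with probability at least $1-\delta$,

$$\mathbb P(H\ne Y)\le2\beta,\qquad \mathbb P(H\notin\{Y,\bot\})\le2\beta^2/\rho.$$

> **Remark.** The first bound controls the mass of clean examples that are discarded. The second controls the mass of mislabeled examples that are retained. Neither grows with the noise rate. The panel also reports what to trust: after renaming, each of its classifiers errs with probability at most $2\beta/\rho$ on each of its two classes.

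> **Remark.** The theorem covers small perturbations of any prior $\pi^0$. If $\pi'$ is uniform, then $(1-s)\pi^0+s\pi'$ has density at most $s^{-(K-1)}$ relative to the uniform law. Replacing $\delta$ by $\delta s^{K-1}$ gives time polynomial in $1/s$.

### 5.2 RQ2: The Exact Condition for Linear Classifiers

**Corollary 6.** Fix $K$, and suppose that Assumptions 1 and 2 hold. If every pair of classes is $\gamma$-separable in at least two modalities, then for all but a $\delta$ fraction of priors, $Y$ can be recovered to error $\varepsilon$ with probability $1-\delta$ in time

$$\operatorname{poly}\big(d,M,\log(1/\gamma),1/\varepsilon,1/\delta,1/\kappa\big).$$

If even one pair is guaranteed only one separating modality, no algorithm achieves this, whatever its running time.

### 5.3 RQ3: Generality across Supervised Algorithms

The last result requires only that the witnesses have error $1/(4K)$.

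**Theorem 7 (Simulation on the Fused Input).** Suppose that Assumption 1 holds and that every pair has two $\frac1{4K}$-witnesses. Let $\mathcal B$ be an SQ algorithm on the whole input $X$, with time bound $T$ and tolerance $\tau$, that succeeds at some task. For all but a $2\delta$ fraction of priors, a list containing a successful output of $\mathcal B$ can be computed from unlabeled data, in time $Q^{O(K^7)}$ and with probability at least $1-2\delta$.

> **Remark.** If $\mathcal B$ outputs a classifier, then $O(K^7\varepsilon^{-2}\log Q)$ clean examples select a member of the list within $\varepsilon$ of its error guarantee. If $\mathcal B$ attains the Bayes error, so does this procedure, up to $\varepsilon$.

## 6 Conclusion

For typical class proportions, label noise can be removed once every distinction between two classes is learnable in two independent modalities. These modalities can be found from the data, and the number two is optimal.

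The results have limits. The exponent $O(K^7)$ makes the algorithm a proof of tractability for fixed $K$ rather than a practical method. Conditional independence is used throughout. The theorems say nothing about one prescribed prior, such as the exactly uniform one. Theorem 1 is information-theoretic, and we do not claim that the hardness results [6, 7] survive perturbation of the prior. Reducing the dependence on $K$ is the main remaining problem.

## Appendix A. Theoretical Analysis

We write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix and $\|\cdot\|_\infty$ for its largest absolute row sum. For uniform $\pi$, a union bound gives

$$\mathbb P\big(\min_k\pi_k<\rho\big)\le K^2\rho. \tag{3}$$

### A.1 Proof of Theorem 1

*Recall.* One pair with a single witness makes detection impossible on a constant fraction of priors.

*Proof.* Let $X^1$ take the values $1,\dots,K$ and $*=3/2$, with a weight vector $w$ drawn uniformly from the simplex. For $m\ge2$, put $X^m=\max(X^1,2)$. Put $\widetilde Y=\lfloor X^1\rfloor$.

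The integer point $k$ belongs to class $k$. In *world* $j\in\{1,2\}$, the point $*$ belongs to class $j$. Both worlds satisfy Assumption 1 and item 1, and they have the same observable distribution.

Let $E$ be the event that all weights are at least $1/(4K)$ and $w_*\le w_2$. Its probability $p>0$ depends only on $K$. A nontrivial permutation loses agreement with $\widetilde Y$ on at least two integer points. It gains $w_*$ only in world 2 with $\sigma(2)=1$, and then it loses $w_1+w_2$. So on $E$, Assumption 2 holds in both worlds with $\kappa=1/(4K)$.

The detector's decision at $*$ is wrong in exactly one world. Hence in some world $j$, the event "$E$ holds and the decision at $*$ is wrong" has probability at least $p/2$.

In that world the distributions $P_k$ are determined by $\theta=w_*/(w_*+w_j)$. By the Gamma representation of $w$, the ratio $\theta$ is independent of $\pi$, and $\pi$ has density $K\pi_j\le K$ relative to the uniform law. So there is a fixed $\theta$ for which the event has probability at least $p/(2K)$ under a uniform prior. Its conditional probability is then at least $p/(4K)$ on at least a $p/(4K)$ fraction of priors. Take $c_K=p/(4K)$. ∎

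### A.2 Proof of Theorem 2

*Recall.* Algorithm 1 completes a valid run of some $\mathcal P_B$.

**Lemma 8.** Let $\pi\sim\operatorname{Dirichlet}(1+m_1,\dots,1+m_K)$, with $m_j\ge0$ and $n=\sum_jm_j$. Let $D$ be a homogeneous polynomial of degree at most one in its $k$th variable. For $0<\eta\le1/2$,

$$\mathbb P\big(|D(\pi)|<\eta\,\pi_k|\partial_kD(\pi)|\big)\le\eta\sqrt{n+1}.$$

*Proof.* Write $\pi=\xi/\sum_j\xi_j$, where the $\xi_j$ are independent Gamma variables of shape $1+m_j$. By homogeneity, we may replace $\pi$ by $\xi$ in the event. Condition on all coordinates except $\xi_k$. The event is then either empty or of the form $|\xi_k-z|<\eta\xi_k$ for a fixed $z$. This confines $\log\xi_k$ to an interval of length $\log\frac{1+\eta}{1-\eta}\le2.2\eta$.

With $s=1+m_k$, the density of $\log\xi_k$ is at most $s^se^{-s}/\Gamma(s)$. By Stirling's inequality this is at most $\sqrt s/2.5$. ∎

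*Proof of the theorem.* Each round takes time $\Lambda^{O(K)}$ and creates $\Lambda^{O(K)}$ branches. There are $13K^2$ rounds, which gives the running time.

**Step 1: the reference branch.** We follow one branch, on which every guessed mean vector is the rounding of the true one. At step 3 of the algorithm, look for a class $k$ that received, in the current round, an invalid answer both to a query $(k,f)$ about $Z$ and to a query $(k,g)$ about $Z'$. If there is one, take the first such triple $(k,f,g)$ and append $f$ and $g$. Otherwise stop.

Validity of a class query depends only on its answer and on the fixed distributions $P_k$. So the branch is determined by its own samples and random coins, with no further dependence on $\pi$. Include the hidden labels of these samples in the history of the branch. The likelihood of a history is proportional to $\prod_j\pi_j^{m_j}$, where the $m_j$ are its class counts. Given the history, $\pi$ therefore has the law in Lemma 8.

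At an append, define

$$D(p)=\det\big([U,u_f]^\top\operatorname{diag}(p)\,[V,v_g]\big),\qquad \eta_r=\Lambda^{-12r-7}.$$

The polynomial $D$ is determined by the history. It is homogeneous, and it is affine in $p_k$ because $p_k$ multiplies a matrix of rank at most one. Consider three events on the reference branch.

- **(G1)** Every empirical mean computed with $r$ pivots is within $\Lambda^{-12r-5}$ of its expectation.
- **(G2)** $\min_k\pi_k\ge1/\Lambda$.
- **(G3)** At every append, $|D(\pi)|\ge\eta_r\pi_k|\partial_kD(\pi)|$.

The branch uses fewer than $\Lambda$ batches and fewer than $\Lambda$ empirical means. By Hoeffding's inequality, (G1) fails with probability at most $2\Lambda e^{-\Lambda/2}\le1/\Lambda$. By (3), (G2) fails with probability at most $K^2/\Lambda$.

Since $r$ never decreases, the number $n$ of samples before an append satisfies $n+1\le\Lambda n_r=\Lambda^{24r+12}$. By Lemma 8, each append violates (G3) with conditional probability at most $1/\Lambda$. The total failure probability is at most $(1+K^2+N)/\Lambda\le\delta$. Assume from now on that all three events hold.

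**Step 2: the invariant.** We prove by induction that after $t\le N$ updates, $C$ is invertible and

$$\|C^{-1}\|_{\max}\le3^t\Lambda^{12r}\le\Lambda^{12r+1}. \tag{4}$$

This is vacuous at the start. Given (4), we have $\|C^{-1}(\widehat C-C)\|_\infty\le K^2\Lambda^{-4}<1$, so $\widehat C$ is invertible.

Let $c=V^\top\Pi u_f$, with estimate $\hat c$. Then $C^\top(\hat a-a)=(C-\widehat C)^\top\hat a+\hat c-c$, and hence

$$\|\hat a-a\|_\infty\le\Lambda^{-3}\big(\|\hat a\|_\infty+1\big). \tag{5}$$

If the query causes no swap, it follows that

$$\|a\|_\infty\le3\Lambda,\qquad \|\bar U\hat a-Ua\|_\infty\le5K\Lambda^{-2}\le\tau/2. \tag{6}$$

The same bounds hold for $b$ and $V$.

**Step 3: swaps.** Suppose that $f$ replaces $f_i$. By (5), $\|\hat a-a\|_\infty\le|\hat a_i|/3$. Hence $|a_i|\ge\Lambda$, and $|a_j|\le2|a_i|$ for all $j$.

The new cross-moment matrix is $E^\top C$, where $E$ is the identity with column $i$ replaced by $a$. Thus $|\det C|$ grows by a factor of at least $\Lambda$. Column $i$ of $E^{-1}$ has entries $1/a_i$ and $-a_j/a_i$, and its other columns are those of the identity. So $\|E^{-1}\|_\infty\le3$, and (4) is preserved. Swaps in $Z'$ are symmetric.

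**Step 4: appends.** Put

$$\tilde u=u_f-Ua,\qquad \tilde v=v_g-Vb,\qquad S=\tilde u^\top\Pi\tilde v.$$

Both answers for class $k$ were invalid, so (6) gives $|\tilde u_k|,|\tilde v_k|>\tau/2$.

Holding $a$ and $b$ fixed, column operations allow us to replace $u_f,v_g$ by $\tilde u,\tilde v$ in the definition of $D(p)$. By (2), $V^\top\Pi\tilde u=0$ and $U^\top\Pi\tilde v=0$. So at $p=\pi$ the matrix becomes $\operatorname{diag}(C,S)$. Writing $U_k$ and $V_k$ for the $k$th rows, we obtain

$$D(\pi)=S\det C,\qquad \partial_kD(\pi)=\big(\tilde u_k\tilde v_k+S\,V_kC^{-1}U_k^\top\big)\det C.$$

By (G3) and (4),

$$|S|\ge\eta_r\pi_k\big(\tau^2/4-K^2\Lambda^{12r+1}|S|\big).$$

Since $\eta_rK^2\Lambda^{12r+1}\le1$, this and (G2) give

$$|S|\ge\eta_r\pi_k\tau^2/8\ge\Lambda^{-12r-9}. \tag{7}$$

The enlarged cross-moment matrix is therefore invertible, which forces $r+1\le K$. Its inverse is

$$\begin{pmatrix}C^{-1}&0\\0&0\end{pmatrix}+\frac1S\begin{pmatrix}b\\-1\end{pmatrix}\begin{pmatrix}a\\-1\end{pmatrix}^{\!\top}.$$

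By (6) and (7), its entries are at most $3^t\Lambda^{12r}+9\Lambda^{12r+11}\le3^{t+1}\Lambda^{12(r+1)}$ in absolute value. So (4) is preserved.

**Step 5: termination.** There are at most $K$ appends, and by (7) each multiplies $|\det C|$ by at least $\Lambda^{-12K}$. Each swap multiplies it by at least $\Lambda$. Since $|\det C|\le K!\le\Lambda$, there are at most $12K^2+1$ swaps. The number of updates is thus less than $N$.

So the reference branch stops in a complete round in which no class received invalid answers in both views. Let $B$ be the set of classes that received an invalid answer about $Z$ in this round. All answers about $Z$ for classes outside $B$ were valid. All answers about $Z'$ for classes in $B$ were also valid. Unlabeled queries were valid by (G1). Hence the run of $\mathcal P_B$ was valid. ∎

### A.3 Proof of Theorem 3

*Recall.* If $Z'$ contains a $\frac1{4K}$-witness for every pair, any SQ algorithm $\mathcal B$ on $Z$ can be simulated up to a list.

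*Proof.* Put $\rho=\delta/(2K^2)$. By (3), $\min_k\pi_k\ge\rho$ except with probability $\delta/2$. We define a split family with tolerance $\tau\rho/8$.

**First stage of $\mathcal P_B$.** For each pair $\{k,l\}\subseteq B$, run $\mathcal A$ on its specified witness to obtain $h_{kl}$. For $k\in B$, let $g_k(Z')$ be the indicator that $h_{kl}=k$ for all $l\in B\setminus\{k\}$.

For a feature $f(Z)$, define $z\in\mathbb R^K$ by

$$z_k=P_kf\quad(k\notin B),\qquad z_k=\mathbb E[fg_k]=\sum_l\pi_l(P_lg_k)(P_lf)\quad(k\in B).$$

Each coordinate is a query that $\mathcal P_B$ may ask. Moreover $z=Au_f$ for a matrix $A$ that does not depend on $f$. We claim that if all runs of $\mathcal A$ succeed, then

$$\|A^{-1}\|_\infty\le4/\rho. \tag{8}$$

Let $G=(P_lg_k)_{k,l\in B}$. Its diagonal entries are at least $1-\frac{K-1}{4K}$, and its other entries are at most $\frac1{4K}$. So $\|G-I\|_\infty\le1/2$ and $\|G^{-1}\|_\infty\le2$.

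Suppose that $\|Au\|_\infty\le1$. Then $|u_l|\le1$ for $l\notin B$, so these classes contribute at most $1$ to each row indexed by $B$. Thus $\|G(\pi_lu_l)_{l\in B}\|_\infty\le2$, and $|\pi_lu_l|\le4$ for $l\in B$. This proves (8).

**Second stage of $\mathcal P_B$.** Enumerate all $K\times K$ matrices $R$ with entries in $[-5/\rho,5/\rho]$ on a grid of spacing $\tau/(4K)$. For each $R$, run $\mathcal B$. Answer its query $(k,f)$ by $(R\hat z)_k$, where $\hat z$ consists of the answers received for $z$.

If those answers are valid and $R$ is the rounding of $A^{-1}$, then

$$\|R\hat z-u_f\|_\infty\le\|R-A^{-1}\|_\infty\|\hat z\|_\infty+\|A^{-1}\|_\infty\|\hat z-z\|_\infty\le\frac\tau2+\frac\tau2.$$

The algorithm $\mathcal P_B$ returns all outputs of $\mathcal B$.

**Completing the proof.** The split family does not depend on $\pi$, and its time bound is $(2KT/(\tau\delta))^{O(K^2)}$. Apply Theorem 2 with confidence parameter $\delta/2$. This gives the stated running time and a valid run of some $\mathcal P_B$ on the reference branch.

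It remains to account for the internal randomness of $\mathcal A$ and $\mathcal B$. The relevant runs on that branch are the first-stage runs and the second-stage runs with the correct $R$. There are at most $N2^KK^2\le2^{7K}$ of them. Each uses fresh coins, so each has probability at most $\delta_0$ of receiving only valid answers and still failing. A union bound finishes the proof. ∎

### A.4 Proof of Theorem 4

*Recall.* A panel that rarely abstains and uses every class is correct up to a permutation.

*Proof.* Fix a class $y$. Put $b_y=P_y(H=\bot)$, so that $b_y\le\beta/\rho\le1/(2K^2)$. Put $q_k=P_y(H=k)$.

Two points with distinct verdicts $k,l\in[K]$ differ in both modalities assigned to $\{k,l\}$. Draw two independent points from $P_y$. Turn the first into the second by replacing, one at a time, the modalities that the panel reads. This path has at most $K^2$ points, each distributed as $P_y$. If none has verdict $\bot$, all have the same verdict. Hence $\sum_kq_k^2\ge1-K^2b_y\ge1/2$, and some class $\sigma(y)$ has $q_{\sigma(y)}\ge1/2$.

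The set $\{H=\sigma(y)\}$ is a product $\prod_mE_m$. Let $p_m=P_y(X^m\notin E_m)$. A verdict for another class requires $X^m\notin E_m$ for at least two values of $m$. Exactly one such $m$ therefore forces $\bot$, so

$$b_y\ge\sum_mp_m\prod_{m'\ne m}(1-p_{m'})\ge\tfrac12\sum_mp_m.$$

By independence, a verdict for another class has probability at most $\frac12(\sum_mp_m)^2\le2b_y^2$. Averaging over $y$ gives

$$\mathbb P(H\notin\{\sigma(Y),\bot\})\le2\sum_y\pi_yb_y^2\le2\beta^2/\rho.$$

A class $k$ outside the image of $\sigma$ would have $\mathbb P(H=k)\le2\beta^2/\rho<\rho/4$. So $\sigma$ is a permutation. ∎

### A.5 Proofs of Theorem 5 and Corollary 6

*Recall.* With two $\alpha$-witnesses per pair, Algorithm 2 recovers $Y$ to error $2\beta$.

*Proof of Theorem 5.* Call a panel *good* if each of its classifiers has error at most $\alpha$ on each of its two classes.

**The lists contain a good panel.** This part uses only $\alpha\le1/(4K)$, which the hypothesis implies. Fix two witnesses for each pair. For any modality $m$, every pair has a witness other than $m$. So for each pair and each of its two witnesses, one call in step 1 satisfies the hypothesis of Theorem 3. For uniform $\pi$, the probability that any of these calls fails is at most

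$$K^2\Big(\frac{\delta^2}{4K^2}+2^{7K}\delta_0\Big)\le\frac{\delta^2}2.$$

By Markov's inequality, the conditional failure probability exceeds $\delta/2$ on at most a $\delta$ fraction of priors. These priors form the exceptional set. It does not depend on the noise, because step 1 reads no labels.

There are at most $K^2M^{K^2+1}$ calls, and the lists have total size $Q^{O(K^5)}$. So there are $Q^{O(K^7)}$ panels. By Hoeffding's inequality, all estimates in steps 2 and 4 are accurate with probability $1-\delta/2$, within the stated time.

**Selection.** A good panel satisfies $P_k(H\ne k)\le2K\alpha\le1/8$ for every $k$. Since $\varepsilon\le\rho/8$, it is eligible in step 3. The chosen panel therefore has $\mathbb P(H=\bot)\le2K\alpha+\varepsilon/2\le\beta$, and $\mathbb P(H=k)\ge\rho/4$ for all $k$. By Theorem 4, one renaming of its classes gives a wrong class with probability at most $2\beta^2/\rho\le\beta/4$. The total error of that renaming is at most $5\beta/4$.

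**Naming.** That renaming agrees with $\widetilde Y$ with probability at least $\mathbb P(\widetilde Y=Y)-5\beta/4$. By Assumption 2, any other renaming agrees with probability at most $\mathbb P(\widetilde Y=Y)-\kappa+5\beta/4$. The gap is at least $3\beta/2>\varepsilon/2$, so step 4 chooses correctly. ∎

*Proof of Corollary 6.* Put $\rho=\delta/(2K^2)$ and $\beta=\min\{\varepsilon/2,\rho/(2K^2),\kappa/4\}$. Apply Fact 1 to the balanced mixture of each pair, with error $\beta/(8K)$. Every separating modality is then a $\beta/(4K)$-witness. Apply Theorem 5 with accuracy parameter $\beta/2$ and confidence parameter $\delta/2$, and use (3). The converse is Theorem 1. ∎

### A.6 Proof of Theorem 7

*Recall.* Two $\frac1{4K}$-witnesses per pair suffice to simulate an SQ algorithm on the whole input.

*Proof.* Put $\rho=\delta/K^2$. Exclude the exceptional priors of Section A.5 and those with $\min_k\pi_k<\rho$. With probability at least $1-\delta/2$, one of the $Q^{O(K^7)}$ panels is good for $\alpha=1/(4K)$. We apply the following construction to every panel and analyze a good one.

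Make each modality read by the panel a block, and merge any remaining modalities into one further block. There are $J\le K^2$ blocks, and we now use superscripts to index them.

For block $m$, every pair has a panel classifier that does not read $m$. From these classifiers, form the indicators $g_l$ and the matrix $A$ of Section A.3 with $B=[K]$. Define $w_k^m=\sum_l(A^{-1})_{kl}\,g_l$. By (8), $|w_k^m|\le4/\rho$. Also $\mathbb E[f(X^m)w_k^m(X)]=P_kf$ for every bounded function $f$ of block $m$.

Let $X_{(1)},\dots,X_{(J)}$ be independent unlabeled examples. By Fubini's theorem and Assumption 1, every bounded $\phi$ satisfies

$$\mathbb E\Big[\phi\big(X_{(1)}^1,\dots,X_{(J)}^J\big)\prod_{m=1}^Jw_k^m(X_{(m)})\Big]=P_k\phi. \tag{9}$$

Enumerate the entries of the $J$ inverse matrices to precision $\tau(\rho/5)^J/(2J)$. There are $Q^{O(K^6)}$ choices. For each block the indicators $g_l$ have disjoint supports, so the correct rounding changes the product in (9) by at most $\tau/2$.

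For each choice, run $\mathcal B$ and answer its queries by the empirical version of (9). By Hoeffding's inequality, $O\big((5/\rho)^{2J}\tau^{-2}\log(2T/\delta)\big)$ fresh $J$-tuples per query make all answers in the correct run valid with probability $1-\delta/2$. The total failure probability is at most $\delta+\delta_0\le2\delta$. ∎
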